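\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Group Subspace Detection by Projection:\\ A Short Proof for Multi-Modal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust Group Subspace Recovery (RoGSuRe) clusters multi-modal data by means of a group-sparse self-representation. Ghanem, Panahi, Krim and Kerekes proved that, for noiseless data, this representation never links different clusters if the cosines of the angles between subspaces are smaller than a certain inradius. Their proof constructs a dual certificate and bounds it through a polar body. We prove the same theorem, for every minimizer, by applying one orthogonal projection to the constraint. The argument takes a few lines and uses no duality, optimality condition, auxiliary program or quoted result. The original theorem omits the entrywise $\ell_1$ term of the objective. With one additional rescaling, we show that the same hypothesis suffices for every weight on that term.
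\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{elf-representation} is a standard way to uncover a Union of Subspaces (UoS) in unlabeled data. Sparse Subspace Clustering (SSC) \cite{ssc} writes each point as a combination of the others with least $\ell_1$ norm, and reads the clusters from the nonzero coefficients. When each object is observed by several sensors, Robust Group Subspace Recovery (RoGSuRe) \cite{gpkk} couples the representations of the different modalities through a group norm. Its theoretical guarantee \cite[Theorem 1]{gpkk} says that well separated and well sampled subspaces produce no coefficients between clusters.

Guarantees of this kind have mainly been reached by two routes. The first is the dual certificate method of Soltanolkotabi and Cand\`es \cite{sc}, which was adapted to a group norm in \cite{ak} and is followed in \cite{gpkk}. One solves a program restricted to the correct cluster, selects a dual vector of least norm, and checks subgradient conditions for the full program. The dual vector is bounded by identifying a polar body and quoting the reciprocity between inradius and circumradius. The second route starts from the criterion of Elhamifar and Vidal \cite{ssc}, which compares the cost of representing a vector inside its cluster with the cost of representing it outside. The shortest earlier proof known to us for one modality, by You and Vidal \cite[Section III]{yv}, invokes this criterion. It then bounds the first cost by strong duality and a lemma on polar sets, and the second by H\"older's inequality. Related comparisons treat noisy data \cite{ess} and block dictionaries \cite{tgv}, and a nullspace characterization is given in \cite{kaba}.

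In this work, we avoid both the certificate and the comparison of two programs. We take an arbitrary minimizer and project its constraint onto the span of the correct cluster. The correct terms do not move, while the incorrect terms shrink into the inscribed ball and become cheaper. Minimality then forces the incorrect terms to vanish.

The ideas behind this step are classical. Tropp \cite{greed} analyzed basis pursuit by applying the pseudoinverse of the correct atoms to a competing representation, and Eldar, Kuppinger and B\"olcskei \cite{ekb} did the same for blocks. The picture of projected atoms falling inside a symmetric convex hull appears in \cite{relax} and, for greedy subspace clustering, in \cite{dsb}. The pseudoinverse argument needs linearly independent atoms, which a cluster does not generally provide. We replace it by the elementary correspondence between the cost of a representation and the dilates of a convex hull, familiar from atomic norms \cite{crpw}. Exchanging incorrect terms for cheaper correct ones is also the idea underlying \cite{ssc}. Our contribution is to reduce the multi-modal theorem to one such step, and to extend it to the complete objective of the noiseless program.

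Section II sets up the problem and states the two theorems, and Section III concludes. The proofs are in the appendices.

\section{Group Subspace Detection}

\subsection{Problem Formulation}

There are $n$ realizations, each observed in $T$ modalities and assigned to one of at least two clusters. In modality $t$, realization $k$ is a unit vector $\x_k(t)\in\R^{m_t}$, and it lies in a linear subspace $S^\alpha(t)$ when $k$ belongs to cluster $\alpha$. We write $I_j$ for the indices other than $j$ in the cluster of $j$, and $O_j$ for the indices outside that cluster.

Stack the modalities into $\x_k=(\x_k(t))_{t=1}^T$, and let $\|\cdot\|$ denote the Euclidean norm. For $\xi\in\R^T$ and a stacked vector $\y$, put
\begin{equation*}
\xi\circ\y=\big(\xi(t)\,\y(t)\big)_{t=1}^T .
\end{equation*}
The same symbol denotes the entrywise product in $\R^T$. For $\rho\ge0$, the program for realization $j$ \cite[Eqn.~(9)]{gpkk} is
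\begin{equation}\label{eq:prog}
\begin{aligned}
\min_{w_k\in\R^T}\quad&\sum_{k\ne j}\big(\|w_k\|+\rho\|w_k\|_1\big)\\
\mathrm{s.t.}\quad&\x_j=\sum_{k\ne j}w_k\circ\x_k ,
\end{aligned}
\end{equation}
where $w_k(t)$ is the coefficient called $w_{kj}(t)$ in \cite{gpkk}. The objective is a norm, so a minimizer exists whenever the constraint can be met.

\subsection{Theoretical Discussion}

Three notions from \cite{gpkk} enter the statement.

\begin{definition}
The \emph{group subspace detection property} holds if, for each $j$, every minimizer of Eqn.~\eqref{eq:prog} has $w_k=0$ for all $k\in O_j$.
\end{definition}

\begin{definition}
For a compact convex set $P=-P$, the \emph{inradius} $r(P)$ is the greatest radius of a Euclidean ball of the space $\mathrm{span}(P)$ that fits inside $P$.
\end{definition}

\begin{definition}
$P_{-j}$ is the convex hull of the vectors $\xi\circ\x_q$ with $\|\xi\|\le1$ and $q\in I_j$. Equivalently,
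\begin{equation}\label{eq:P}
P_{-j}=\Big\{\sum_{q\in I_j}c_q\circ\x_q\ :\ \sum_{q\in I_j}\|c_q\|\le1\Big\}.
\end{equation}
\end{definition}

These definitions spell out two conventions left implicit in \cite{gpkk}. That paper lists only the generators of $P_{-j}$, but treats the set as a symmetric convex body. Also, the inradius is taken within the span. In any strictly larger space it would be zero and condition \eqref{eq:cond} below could not hold, so our convention loses no case.

\begin{theorem}[Ghanem, Panahi, Krim and Kerekes \cite{gpkk}]\label{thm:main}
Assume that, for each $j$, Eqn.~\eqref{eq:prog} has a feasible point supported on $I_j$. Denote by $\theta(t)\in[0,\pi/2]$ the least angle between a nonzero vector of $S^\alpha(t)$ and a nonzero vector of $S^\beta(t)$, over all $\alpha\neq\beta$. If
\begin{equation}\label{eq:cond}
\max_t\cos^2\theta(t)<\min_j r^2(P_{-j}),
\end{equation}
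then the group subspace detection property holds for $\rho=0$.
\end{theorem}

Each side of Eqn.~\eqref{eq:cond} has a direct meaning. One unit of cost spent outside the cluster yields a vector whose projection has length at most $\max_t\cos\theta(t)$. One unit spent inside the cluster yields any vector of the span with length up to $r(P_{-j})$. Spending outside is therefore wasteful. Appendix A makes this precise.

The analysis in \cite{gpkk} is confined to $\rho=0$. This restriction can be removed with no change in the hypothesis.

\begin{theorem}\label{thm:rho}
Under the assumptions of Theorem~\ref{thm:main}, including Eqn.~\eqref{eq:cond}, the group subspace detection property holds for every $\rho\ge0$.
\end{theorem}

Theorem~\ref{thm:rho} is proved in Appendix B, which is not needed for Theorem~\ref{thm:main}.

We finally compare with a single modality. Keeping only block $t$ maps $P_{-j}$ onto $P_{-j}(t)=\mathrm{conv}\{\pm\x_q(t):q\in I_j\}$, and maps an inscribed ball onto an inscribed ball of equal radius. Hence $r(P_{-j})\le r(P_{-j}(t))$, and Eqn.~\eqref{eq:cond} implies the corresponding condition for each modality alone. The theorems thus certify that fusion is correct. Contrary to the discussion accompanying \cite[Theorem 1]{gpkk}, they do not show that it tolerates smaller angles.

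\section{Conclusion}

The detection guarantee of RoGSuRe follows from projecting the self-representation constraint and using the definition of the inradius. Since the projection commutes with a separate rescaling of each modality, the guarantee also covers the objective with both the group and the entrywise penalty. As in \cite{gpkk}, the analysis concerns the noiseless convex program, and not its non-convex variant with sparse errors.

\appendices

\section{Proof of Theorem 1}

\begin{proof}
Fix $j$, and write $P=P_{-j}$, $r=r(P)$ and $\kappa=\max_t\cos\theta(t)/r<1$. Let $\Pi$ be the orthogonal projection onto $V=\mathrm{span}(P)$. Averaging an inscribed ball with its negative centers it at the origin, so
\begin{equation}\label{eq:ball}
\{\y\in V:\|\y\|\le r\}\subseteq P.
\end{equation}
By Eqn.~\eqref{eq:P}, $V$ is the product over $t$ of the spaces $\mathrm{span}\{\x_q(t):q\in I_j\}$. Thus $\Pi$ acts on each modality separately and, for $k\in O_j$, shortens $\x_k(t)$ to length at most $\cos\theta(t)\le\kappa r$. With Eqn.~\eqref{eq:ball}, this gives
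\begin{equation}\label{eq:shrink}
\Pi(\xi\circ\x_k)\in\kappa\|\xi\|\,P\qquad(k\in O_j,\ \xi\in\R^T).
\end{equation}

Take any minimizer $w$, and split its cost into $a=\sum_{q\in I_j}\|w_q\|$ and $b=\sum_{k\in O_j}\|w_k\|$. The feasibility assumption says that $\x_j\in V$. Applying $\Pi$ to the constraint and using the convexity of $P$, we obtain
\begin{align}
\x_j&=\sum_{q\in I_j}w_q\circ\x_q+\sum_{k\in O_j}\Pi(w_k\circ\x_k)\label{eq:proj}\\
&\in\ aP+\kappa bP=(a+\kappa b)P.\nonumber
\end{align}
By Eqn.~\eqref{eq:P}, some feasible point therefore costs at most $a+\kappa b$. Minimality gives $a+b\le a+\kappa b$, and so $b=0$.
\end{proof}

\section{Proof of Theorem 2}

\begin{proof}
Let $\rho>0$ and $N(\xi)=\|\xi\|+\rho\|\xi\|_1$, and keep $P$, $\Pi$ and $\kappa$ from Appendix A. We claim that for $k\in O_j$ and $\xi\in\R^T$ there are $u_q\in\R^T$ with
\begin{equation}\label{eq:claim}
\Pi(\xi\circ\x_k)=\sum_{q\in I_j}u_q\circ\x_q,\qquad
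\sum_{q\in I_j}N(u_q)\le\kappa N(\xi).
\end{equation}
This is clear for $\xi=0$. Otherwise, we use the weights from the standard quadratic variational form of such norms (see \cite{bjmo}). Put $g(t)=\rho+|\xi(t)|/\|\xi\|>0$ and
\begin{equation*}
d(t)=\sqrt{|\xi(t)|/g(t)},\qquad
\eta(t)=\mathrm{sign}(\xi(t))\sqrt{|\xi(t)|\,g(t)}.
\end{equation*}
Then $\xi=d\circ\eta$ and $\|\eta\|^2=N(\xi)$. For every $c\in\R^T$, the Cauchy--Schwarz inequality with $T+1$ terms yields
\begin{equation}\label{eq:cs}
\begin{aligned}
N(d\circ c)&=\sqrt{\|\xi\|}\,\frac{\|d\circ c\|}{\sqrt{\|\xi\|}}
+\sum_t\sqrt{\rho|\xi(t)|}\,\sqrt{\frac{\rho\,c(t)^2}{g(t)}}\\
&\le\sqrt{N(\xi)}\,\Big(\sum_t\frac{|\xi(t)|/\|\xi\|+\rho}{g(t)}\,c(t)^2\Big)^{1/2}\\
&=\|\eta\|\,\|c\|.
\end{aligned}
\end{equation}
By Eqns.~\eqref{eq:shrink} and \eqref{eq:P}, we can write $\Pi(\eta\circ\x_k)=\sum_{q\in I_j}c_q\circ\x_q$ with $\sum_q\|c_q\|\le\kappa\|\eta\|$. Multiply block $t$ of this identity by $d(t)$, an operation that commutes with $\Pi$. The result is the identity in Eqn.~\eqref{eq:claim} with $u_q=d\circ c_q$. Eqn.~\eqref{eq:cs} gives $\sum_qN(u_q)\le\kappa\|\eta\|^2=\kappa N(\xi)$, which proves the claim.

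Now take any minimizer $w$, with $a=\sum_{q\in I_j}N(w_q)$ and $b=\sum_{k\in O_j}N(w_k)$. The identity in Eqn.~\eqref{eq:proj} holds for every feasible point. Substitute Eqn.~\eqref{eq:claim} into it, with $\xi=w_k$ for each $k\in O_j$, and collect the coefficients of each $\x_q$. By the triangle inequality for $N$, this produces a feasible point of cost at most $a+\kappa b$. Hence $a+b\le a+\kappa b$, and $b=0$.
\end{proof}

\end{document}
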